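# Unbounded Advantage of the Entanglement-Assisted Setting in Secret Sharing with Short Secrets and Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Song showed that a linear entanglement-assisted secret sharing (EASS) protocol is equivalent to a classical linear protocol whose shares are twice as long. This paper shows that the gain of the entanglement-assisted setting is unbounded when the secret is one bit, nonlinear protocols are allowed, and an error $\varepsilon>0$ is tolerated. Every $k$-slice access structure on $n$ players has an EASS protocol with $O(\log(2k)\log(1/\varepsilon))$ qubits per share, independently of $n$. For fixed $k\ge2$ and almost all $k$-slices, shares of $\Omega(\log n)$ qubits are necessary at $\varepsilon=1/4$ when the end-user holds no prior quantum system. For the same structures, our dependence on $\varepsilon$ is optimal for $1/n\le\varepsilon\le1/16$. Further, for even $n$, almost all access structures have EASS protocols with $O(\log n\log(1/\varepsilon))$ qubits per share, whereas linear protocols need $2^{n/2-o(n)}$. The end-user's system is not counted as a share. It has $n^{O(k)}\log(1/\varepsilon)$ qubits for $k$-slices.

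## I. Introduction

In secret sharing [2], a dealer distributes shares to $n$ players so that qualified sets recover a secret and forbidden sets learn nothing about it. Quantum shares can be shorter than classical ones because of dense coding [3]. Hayashi and Song [1] compared two quantum settings for a classical secret. In classical-quantum secret sharing (CQSS), the end-user receives only quantum shares. In entanglement-assisted secret sharing (EASS), he also has a prior joint state with the dealer, and secrecy must hold when he colludes with a forbidden set.

The paper [1] characterized linear EASS protocols by multi-target monotone span programs (MMSPs). By this characterization, entanglement assistance saves at most a factor of two within the linear class. **This paper asks how much more the same setting can save without linearity.**

We study this question first for $k$-slices. In a $k$-slice, larger sets are qualified, smaller sets are forbidden, and the sets of size $k$ are classified arbitrarily. Slices are a basic component of general constructions [5], and $2$-slices are known as forbidden graph access structures.

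For a one-bit secret, the classical constructions [4], [5] have share size $2^{O(\sqrt{\log n\log\log n})}$ for $2$-slices and $2^{\tilde O(\sqrt n)}$ for all slices. The latter bound also holds for almost all access structures [6]. A constant ratio of share size to secret size is known for fixed $k$, but with very long secrets [7]. Recently, the signed-cycle protocol, an AI-generated construction presented by May [8], gave CQSS protocols with small error and polylogarithmic shares for $2$-slices. That result improves on the known classical constructions, but it does not prove a separation from all classical protocols.

We show that **for fixed $k$ and fixed error, every $k$-slice has an EASS protocol with shares of constant size**. We also show that CQSS protocols, and hence classical protocols, cannot achieve this for $k\ge 2$. For even $n$, our method gives logarithmic shares for almost all access structures. Table I summarizes the comparison.

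**Table I. Comparison of share sizes for a one-bit secret and constant error**

| | $2$-slices | $k$-slices | almost all structures |
|---|---|---|---|
| linear EASS, lower bounds [1], [9], [11] | $\Omega(\sqrt n)$ | $2^{n/2-o(n)}$ for $k=n/2$ | $2^{n/2-o(n)}$ |
| classical [4]–[6] | $n^{o(1)}$ | $2^{\tilde O(\sqrt n)}$ | $2^{\tilde O(\sqrt n)}$ |
| CQSS [8] | $(\log n)^{O(1)}$ | – | – |
| CQSS, lower bound (Theorem 4) | $\Omega(\log n)$ | $\Omega((\log n)/k)$ for $2\le k\le n/4$ | – |
| EASS (Theorems 1 and 3) | $O(1)$ | $O(\log 2k)$ | $O(\log n)$, $n$ even |

In a linear protocol, the span program has to compute the access structure. In our protocol, it only assigns a vector to each relevant set. This vector selects two Pauli operators on the end-user's system, which we arrange to commute for qualified sets and to anticommute for forbidden sets. The two cases give two fixed classical channels with different capacities. A wiretap code, whose length does not depend on $n$, then completes the protocol.

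Two earlier ideas are close to this construction. The signed-cycle protocol [8] also makes a sign visible in the spectrum of a density matrix, using a cycle whose length grows with the input. Applebaum and Arkis [7] run through all truth tables along a long secret, and our end-user's register plays a similar role. Our converse proofs adapt the sampling argument for conditional disclosure of secrets [12] (see [13] for quantum lower bounds) and the collision arguments in [14], [15].

Section II prepares notation and a known coding theorem. Section III describes the model, and Section IV states the results. Section V gives the basic protocol. Sections VI and VII prove the direct parts, and Section VIII proves the converse parts. Section IX gives an example, and Section X concludes. The Appendix proves a lemma on typical access structures.

## II. Preliminaries

Logarithms are to base 2, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$.

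### A. Access structure

An *access structure* is a pair $(\mathfrak A,\mathfrak B)$ of disjoint families of subsets of $[n]$, where $\mathfrak A$ is closed under supersets and $\mathfrak B$ is closed under subsets. Their members are called qualified and forbidden, respectively. The structure is *complete* if every set belongs to one of the two families. Its *dual* is
$$(\{C: C^c\in\mathfrak B\},\ \{C: C^c\in\mathfrak A\}).$$

For $1\le k<n$, a *$k$-slice* is a complete structure in which sets of size above $k$ are qualified and sets of size below $k$ are forbidden. Its dual is an $(n-k)$-slice. "Almost all" means a fraction tending to $1$ as $n\to\infty$.

### B. Wiretap codes

For a classical channel $V$ with binary input and finite output, $I(V)$ denotes the mutual information under the uniform input.

**Proposition 1** ([16], [17]). *Suppose $I(V)>I(V')$. There is a constant $c=c(V,V')$ with the following property. For all $L\ge1$ and $0<\varepsilon\le1/4$, there is a randomized encoder from $\{0,1\}^L$ to $\{0,1\}^\ell$, with $\ell\le c(L+\log(1/\varepsilon))$, such that:*

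- *every message is decoded from the output of $V^{\otimes\ell}$ with error probability at most $\varepsilon$;*
- *the outputs of $V'^{\otimes\ell}$ for any two messages have total variation distance at most $\varepsilon$.*

This is the direct part of the wiretap coding theorem with exponentially decreasing errors. The worst-case form follows from the average form by discarding a constant fraction of the messages.

We use two particular channels. The channel $\mathsf{Er}$ erases its input with probability $1/2$. The channel $\mathsf{Sym}$ flips its input with probability $\beta=(1-1/\sqrt2)/2$. They satisfy
$$I(\mathsf{Er})=0.5,\qquad I(\mathsf{Sym})=1-h(\beta)=0.3991\ldots\tag{1}$$

Let $V_\theta$ be the channel that applies $V$ with probability $\theta$ and otherwise erases. Let $V^{+\eta}$ be the channel that reveals its input, with a flag, with probability $\eta$ and otherwise applies $V$. Then
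$$I(V_\theta)=\theta I(V),\qquad I(V^{+\eta})\le I(V)+\eta.\tag{2}$$

## III. Our model

### A. Formulation

We use the EASS protocols of [1]. The dealer and the end-user start with a joint state that does not depend on the secret $m\in\{0,1\}^L$. The end-user's part is $\mathcal D_E$. The dealer applies a TP-CP map depending on $m$ to his own part and obtains the shares $\mathcal D_1,\dots,\mathcal D_n$. A CQSS protocol is the case $\dim\mathcal D_E=1$.

We write $\rho_m[C]$ for the resulting state on $\mathcal D_E$ and the shares of $C\subset[n]$.

**Definition 1.** A protocol is *$\varepsilon$-secure* for $(\mathfrak A,\mathfrak B)$ when the following conditions hold.

- **Correctness:** For each $A\in\mathfrak A$, some measurement on $\rho_m[A]$ outputs $m$ with probability at least $1-\varepsilon$, for every $m$.
- **Secrecy:** $\frac12\|\rho_m[B]-\rho_{m'}[B]\|_1\le\varepsilon$ for all $B\in\mathfrak B$ and all $m,m'$.

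The case $\varepsilon=0$ is the security of [1]. The size of the $j$-th share is $\lceil\log\dim\mathcal D_j\rceil$. The *share size* of a protocol is the maximum of these numbers, and the *average share size* is their mean.

### B. Linear protocols

By [1, Theorem 6], a linear EASS protocol is secure exactly when its matrix is an MMSP for the structure in which each qudit is replaced by two field elements. Hence, lower bounds for classical linear protocols apply to linear EASS protocols up to a factor of two. In particular, almost all complete access structures require share size $2^{n/2-o(n)}$ by counting [9], and this is tight [10].

An error $\varepsilon<1/2$ does not help linear protocols. Their reduced states for two secrets are Weyl shifts of one mixed stabilizer state, so they are either equal or orthogonal.

### C. Combination and dual of protocols

**Lemma 1.** *Two $\varepsilon$-secure protocols for $(\mathfrak A_1,\mathfrak B_1)$ and $(\mathfrak A_2,\mathfrak B_2)$ give $2\varepsilon$-secure protocols for $(\mathfrak A_1\cup\mathfrak A_2,\mathfrak B_1\cap\mathfrak B_2)$ and for $(\mathfrak A_1\cap\mathfrak A_2,\mathfrak B_1\cup\mathfrak B_2)$. The sizes of all systems add.*

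*Proof.* Run the protocols independently. In the first case, give both the secret $m$ and use the triangle inequality for secrecy. In the second case, give them $z$ and $m\oplus z$ for a uniform $z$. The decoding errors add, and secrecy of either protocol hides $m$. ∎

The next lemma is a form of the usual complementarity between recovery and secrecy [3].

**Lemma 2.** *Suppose $[n]\notin\mathfrak B$. An $\varepsilon$-secure EASS protocol for $(\mathfrak A,\mathfrak B)$ with $L=1$ and share size $\nu$ gives a $2\sqrt\varepsilon$-secure EASS protocol for the dual with $L=1$ and share size $\nu+1$.*

*Proof.* Let $|\psi_m\rangle$ purify $\rho_m[[n]]$ with a system $R$. For a uniform bit $z$, prepare in advance
$$\tfrac1{\sqrt2}\big(|0\rangle_J|\psi_0\rangle+(-1)^z|1\rangle_J|\psi_1\rangle\big).$$
The new end-user holds $JR$, the old system $\mathcal D_E$ is discarded, and the dealer holds $z$ and the shares. To share $m$, he appends $m\oplus z$ to every share. Qualified sets of the dual are nonempty, so it suffices to check correctness and secrecy for $z$.

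Fix $C$ and put $N_C=\mathrm{Tr}_{C^c,E}|\psi_0\rangle\langle\psi_1|$. By Uhlmann's theorem,
$$F:=\|N_C\|_1=\big\|\sqrt{\rho_0[C^c]}\sqrt{\rho_1[C^c]}\big\|_1.$$
The two states of $CJR$ differ by $|0\rangle\langle1|\otimes N_C+|1\rangle\langle0|\otimes N_C^\dagger$, so their trace distance is $F$.

If $C^c\in\mathfrak A$, monotonicity of fidelity under the decoder gives $F\le2\sqrt\varepsilon$.

If $C^c\in\mathfrak B$, then $F\ge1-\varepsilon$. Choose a unitary $Q$ on $CR$ with $\langle\psi_1|Q|\psi_0\rangle=F$. The $\pm1$-valued observable $|1\rangle\langle0|\otimes Q+|0\rangle\langle1|\otimes Q^\dagger$ has mean $(-1)^zF$. It recovers $z$ with error at most $\varepsilon/2$. ∎

## IV. Main results

In the direct parts, $0<\varepsilon\le1/4$, and the implied constants are absolute.

**Theorem 1.** *Every $k$-slice has an $\varepsilon$-secure EASS protocol for an $L$-bit secret with share size*
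$$O\big((L+\log(1/\varepsilon))\log(2k)\big),$$
*in which the end-user's system has $n^{O(k)}(L+\log(1/\varepsilon))$ qubits. For $L=1$, there is also a protocol with share size $O\big(\log(1/\varepsilon)\log(2(n-k))\big)$.*

For partite structures, the dependence on $k$ disappears. Given a partition of the players into groups, a *transversal* is a set with exactly one player from each group.

**Theorem 2.** *Suppose that every set in $\mathfrak B$ has at most one player from each group, and every set in $\mathfrak A$ contains a transversal outside $\mathfrak B$. Then there is an $\varepsilon$-secure EASS protocol for an $L$-bit secret with share size $O(L+\log(1/\varepsilon))$.*

**Theorem 3.** *For even $n$, almost all complete access structures have the following properties for $L=1$ and all $0<\varepsilon\le1/4$.*

(a) *There is an $\varepsilon$-secure EASS protocol with share size $O(\log n\log(1/\varepsilon))$.*

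(b) *Every $\varepsilon$-secure EASS protocol has share size at least $\min\{\frac14\log\frac1{8\varepsilon},\frac19\log n\}$.*

**Theorem 4.** *Let $2\le k\le n/4$. For almost all $k$-slices, every $\varepsilon$-secure EASS protocol with $0\le\varepsilon\le1/4$ and average share size $\bar\nu$ satisfies the following.*

(a) $\bar\nu\ge\min\{\frac18\log\frac1{8\varepsilon},\frac1{18}\log n\}$.

(b) *If $\mathcal D_E$ consists of $\mu$ qubits and a classical register of any size, then $2k\bar\nu+\mu\ge\frac16\log n$.*

Theorems 1 and 4 together give the separation.

**Corollary 1.** *Fix $k\ge2$ and $L=1$. For almost all $k$-slices, the following hold.*

1. *For fixed $0<\varepsilon\le1/4$, EASS protocols achieve share size $O(1)$. CQSS protocols need average share size $\Omega(\log n)$, even with unlimited randomness shared by the dealer and the end-user.*
2. *For $1/n\le\varepsilon\le1/16$, the optimal share size of EASS protocols is $\Theta(\log(1/\varepsilon))$.*

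Theorem 4(a) with $\varepsilon=0$ shows that the error cannot be removed from the constant-size protocols.

**Remark 1.** The resource behind this gain is the end-user's prior quantum system. The dealer may run a protocol in advance on a random secret $z$, encrypt each share with a random Pauli operator, and give the encrypted shares to the end-user. Player $j$ later receives the $j$-th key and $m\oplus z$. This gives classical shares of $2\nu+L$ bits and a separable prior state, with the same error.

## V. Basic EASS protocol

### A. Construction

Fix a matrix $H$ over $\mathbb F_q$ with $n$ columns and a nonzero column vector $\mathbf e$. Define
$$W_b=\{w\in\mathbb F_q^n:Hw=b\mathbf e\}\quad(b=0,1),\qquad W=W_0\cup W_1,$$
and write $b(w)=b$ for $w\in W_b$. For $C\subset[n]$, put
$$\mathrm{Sol}(C)=\{x\in W_1:\operatorname{supp}x\subset C\}.$$

Fix an integer $s$ and an arbitrary set $\Lambda\subset W_1$ of vectors of Hamming weight at most $s$. We call these vectors *marked*.

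Choose a linear map $\Phi:\mathbb F_q^n\to\mathbb F_q^{g}$ that is injective on vectors of weight at most $s$. Fewer than $(nq)^{2s}$ nonzero vectors have weight at most $2s$. Hence, a random choice shows that $\Phi$ exists with $q^g\le q(nq)^{2s}$.

Let $\mathcal K$ consist of one qubit for each $v\in\mathbb F_q^g$, with Pauli operators $\mathsf X_v,\mathsf Z_v$. Put $\kappa=\dim\mathcal K$ and define
$$U_w=\prod_{v\notin\Phi(w)+\Phi(\Lambda)}\mathsf Z_v\quad(w\in W_0),\qquad U_w=\mathsf X_{\Phi(w)}\quad(w\in W_1).$$
These are real symmetric unitaries. For $w\in W_0$ and $x\in W_1$ of weight at most $s$, the product $U_wU_{w+x}$ is traceless, and
$$U_wU_{w+x}=\begin{cases}U_{w+x}U_w&\text{if }x\in\Lambda,\\-U_{w+x}U_w&\text{if }x\notin\Lambda.\end{cases}\tag{3}$$

> **Protocol 1.** Basic protocol with $(H,\mathbf e,\Lambda)$ and input bit $a$
>
> **STEP 1: Preparation.** The dealer and the end-user share $|W|^{-1/2}\sum_{w\in W}|w\rangle|w\rangle$ and the standard maximally entangled state on $\mathcal K\otimes\mathcal K$.
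>
> **STEP 2: Randomization.** With probability $1/2$, the dealer applies $U_w$ to his copy of $\mathcal K$, controlled on $|w\rangle$. He then discards this copy and his coin.
>
> **STEP 3: Share generation.** The dealer multiplies $|w\rangle=|w_1\rangle\cdots|w_n\rangle$ by $(-1)^{a\,b(w)}$ and sends the $j$-th qudit to player $j$.

### B. Reduction to classical channels

We say that a set $C$ *obtains* a channel $V$ if some measurement on $\rho_a[C]$ has outcome distribution $V(\cdot|a)$. We say that $C$ is *simulated from* $V$ if $\rho_a[C]=\sum_yV(y|a)\tau_y$ for states $\tau_y$ independent of $a$.

**Lemma 3.** *In Protocol 1, let $|C|\le s$.*

(A1) *If $\mathrm{Sol}(C)=\emptyset$, then $\rho_0[C]=\rho_1[C]$.*

(A2) *If $\mathrm{Sol}(C)=\{x\}$ and $x\in\Lambda$, then $C$ obtains $\mathsf{Er}$.*

(A3) *If $\mathrm{Sol}(C)=\{x\}$ and $x\notin\Lambda$, then $C$ is simulated from $\mathsf{Sym}$.*

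*Proof.* Since $U_w^T=U_w$, the state of all the shares and the end-user is
$$\frac1{|W|\kappa}\sum_{w,w'\in W}(-1)^{a(b(w)+b(w'))}\,|w\rangle\langle w'|\otimes|w\rangle\langle w'|\otimes\frac{I+U_wU_{w'}}2.$$
Tracing out the shares outside $C$ keeps exactly the terms with $\operatorname{supp}(w'-w)\subset C$. If $\mathrm{Sol}(C)=\emptyset$, all these terms have $b(w)=b(w')$. This proves (A1).

Suppose $\mathrm{Sol}(C)=\{x\}$. Then no nonzero vector of $W_0$ is supported in $C$, because adding it to $x$ would give a second solution. The surviving off-diagonal terms therefore join only the pairs $\{w,w+x\}$ with $w\in W_0$. These pairs partition $W$. Thus $\rho_a[C]$ is the orthogonal direct sum, over $w\in W_0$, of the blocks
$$\frac1{|W|\kappa}\begin{pmatrix}I&(-1)^aK_w\\(-1)^aK_w^\dagger&I\end{pmatrix},\qquad K_w=\frac{I+U_wU_{w+x}}2.\tag{4}$$

Take a singular value decomposition $K_w=\sum_{i=1}^\kappa t_i|u_i\rangle\langle v_i|$. The vectors $(u_i,(-1)^yv_i)/\sqrt2$, for $y\in\{0,1\}$, diagonalize (4) for both values of $a$. Measuring in this basis gives $(w,i,y)$ with probability
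$$\frac{1+(-1)^{a+y}t_i}{|W|\kappa}.$$
In particular, $(w,i)$ is uniform and independent of $a$.

If $x\in\Lambda$, then $U_wU_{w+x}$ is a traceless Hermitian unitary by (3). Half of the $t_i$ equal $1$, and for these $y=a$. The other half equal $0$, and for these the end-user declares an erasure. This proves (A2).

If $x\notin\Lambda$, then $U_wU_{w+x}$ is an anti-Hermitian unitary. Hence $K_w^\dagger K_w=I/2$, and all $t_i$ equal $1/\sqrt2$. So $y$ is the output of $\mathsf{Sym}$ and is independent of $(w,i)$. Given $y$, one prepares $\rho_a[C]$ by choosing $(w,i)$ uniformly and preparing the corresponding basis vector. This proves (A3). ∎

**Lemma 4.** *Suppose that, in a protocol with an input bit, every $A\in\mathfrak A$ obtains $V$ and every $B\in\mathfrak B$ is simulated from $V'$, where $I(V)>I(V')$. Then at most $c(V,V')(L+\log(1/\varepsilon))$ independent runs give an $\varepsilon$-secure protocol for an $L$-bit secret.*

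*Proof.* Encode the secret by Proposition 1 and use one run for each encoded bit. A qualified set obtains the output of $V^{\otimes\ell}$. The state of a forbidden set is the image of the output of $V'^{\otimes\ell}$ under a fixed channel, which does not increase distance. ∎

We will also choose $H$ at random and give it to both the dealer and the end-user as part of the prior state. If $C$ obtains $V$ with probability at least $\theta$ over $H$, then it obtains $V_\theta$. If $C$ is simulated from $V'$ except with probability at most $\eta$, then it is simulated from $V'^{+\eta}$. In both cases, the probability is made exact by treating some good outcomes as bad.

## VI. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Take $q=2$, and let $s$ be the number of groups. Let the rows of $H$ be the indicator vectors of the groups, and let $\mathbf e$ be the all-one vector. Mark the indicator vectors of the transversals outside $\mathfrak B$.

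For a transversal $C$, the set $\mathrm{Sol}(C)$ consists of its indicator vector. If $C$ misses a group, then $\mathrm{Sol}(C)$ is empty. By Lemma 3, every qualified set obtains $\mathsf{Er}$, and every forbidden set is simulated from $\mathsf{Sym}$. Lemma 4 and (1) finish the proof. ∎

*Proof of Theorem 1.* For $s\in\{k,k+1\}$, let $\mathfrak A_s$ consist of the sets containing a qualified set of size $s$. Then $\mathfrak A=\mathfrak A_k\cup\mathfrak A_{k+1}$. By Lemma 1, it suffices to treat each $(\mathfrak A_s,\mathfrak B)$.

Let $q$ be the least power of two with $q\ge10s^2$. Choose $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ independently and uniformly. Let the $j$-th column of $H$ be $(1,\alpha_j,\dots,\alpha_j^{s-1})^T$, and let $\mathbf e=(0,\dots,0,1)^T$. Mark the vectors of $W_1$ whose support is a qualified set of size $s$.

Fix $C$ with $|C|\le s$. The points $\alpha_j$, $j\in C$, are distinct except with probability at most $\binom s2/q\le1/20$. Suppose they are distinct.

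- If $|C|<s$, the first $s-1$ equations of $Hx=\mathbf e$ force $x=0$. Hence $\mathrm{Sol}(C)=\emptyset$.
- If $|C|=s$, the Vandermonde matrix is invertible and there is exactly one solution. Its support is all of $C$, by the preceding case.

By Lemma 3, every set in $\mathfrak A_s$ obtains $\mathsf{Er}_{19/20}$, and every set in $\mathfrak B$ is simulated from $\mathsf{Sym}^{+1/20}$. By (1) and (2),
$$I(\mathsf{Er}_{19/20})=0.475>0.45\ge I(\mathsf{Sym}^{+1/20}).$$
These channels do not depend on $n$ or $k$. One run uses $\log q=O(\log 2k)$ qubits per player and $2n\log q+q^g=n^{O(k)}$ qubits at the end-user. Lemma 4 gives the first assertion.

For the second assertion, apply the first one to the dual slice with error $\varepsilon^2/4$, and use Lemma 2. ∎

## VII. Proof of Theorem 3(a)

A typical access structure differs from a slice in exponentially many sets. However, these exceptions are spread out. We show that such exceptions can be handled over a field of constant size.

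**Definition 2.** A family $\mathfrak X$ of $r$-subsets of $[n]$, with $r\ge1$, is *scattered* if every $B\subset[n]$ with $|B|\le r+2$ satisfies
$$\sum_{A\in\mathfrak X}64^{-|A\setminus B|}\le16.$$

**Lemma 5.** *Let $(\mathfrak A,\mathfrak B)$ be an access structure in which $\mathfrak A$ consists of the supersets of members of a scattered family $\mathfrak X$ of $r$-sets. Suppose every set in $\mathfrak B$ has size at most $r+2$. Then there is an $\varepsilon$-secure EASS protocol with $L=1$ and share size $O(\log(1/\varepsilon))$.*

*Proof.* Put $q=2^{14}$, $\theta=q^{-5}/2$ and $s=r+2$. Let $H$ be uniformly random with $r+5$ rows, and fix $\mathbf e\ne0$. Mark every vector in $\bigcup_{A\in\mathfrak X}\mathrm{Sol}(A)$.

A given nonzero vector solves $Hx=\mathbf e$ with probability $q^{-r-5}$. Two distinct solutions must be linearly independent, so two given distinct vectors are both solutions with probability at most $q^{-2r-10}$.

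For $A\in\mathfrak X$, put $Z=|\mathrm{Sol}(A)|$. Since $1[Z=1]\ge Z-Z(Z-1)$,
$$\Pr[Z=1]\ge(q^r-1)q^{-r-5}-q^{-10}\ge\theta.$$
Thus $A$ is in case (A2) with probability at least $\theta$.

A set $B\in\mathfrak B$ is in case (A1) or (A3) unless $\mathrm{Sol}(B)$ has two elements or a marked element. The first event has probability at most $q^{2(r+2)-2r-10}=q^{-6}$. The second has probability at most
$$\sum_{A\in\mathfrak X}q^{|A\cap B|-r-5}=q^{-5}\sum_{A\in\mathfrak X}q^{-|A\setminus B|}\le q^{-5}\cdot\frac{64}q\cdot16=\frac{q^{-5}}{16}.$$
Here we used $|A\setminus B|\ge1$, which holds because $B$ is forbidden. The two probabilities sum to at most $\theta/4$.

We now encode twice. First, take the code of Proposition 1 for $(\mathsf{Er},\mathsf{Sym})$, with a one-bit message and error $\varepsilon_0=\theta/16$. Its length $\ell_0$ is an absolute constant. Let $V$ and $V'$ be its encoder followed by $\mathsf{Er}^{\otimes\ell_0}$ and $\mathsf{Sym}^{\otimes\ell_0}$, respectively.

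Fano's inequality gives $I(V)\ge1-h(\varepsilon_0)\ge1/2$. The two output distributions of $V'$ have a common part of mass at least $1-\varepsilon_0$. Hence $V'$ can be simulated from an erasure channel that reveals its input with probability $\varepsilon_0$, and $I(V')\le\varepsilon_0$.

Run Protocol 1 on the $\ell_0$ encoded bits, using the same random $H$ in all these runs. Every qualified set obtains $V_\theta$, and every forbidden set is simulated from $V'^{+\theta/4}$. By (2),
$$I(V_\theta)\ge\theta/2>5\theta/16\ge I(V'^{+\theta/4}).$$
These channels do not depend on the access structure, so Lemma 4 gives the claim. ∎

The following lemma is proved in the Appendix.

**Lemma 6.** *Let $n=2k$. In almost all complete access structures, the sets of size at most $k-2$ are forbidden, the sets of size at least $k+2$ are qualified, and the qualified sets of size $k-1$ form a scattered family.*

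*Proof of Theorem 3(a).* Duality is a bijection on complete structures. Hence, for almost all $(\mathfrak A,\mathfrak B)$, the conclusion of Lemma 6 holds for both the structure and its dual. Let $\mathfrak X$ be the family of qualified $(k-1)$-sets, and let $\mathfrak Y$ be the family of forbidden $(k+1)$-sets. Consider three structures.

1. Supersets of members of $\mathfrak X$ are qualified, and sets in $\mathfrak B$ are forbidden. Lemma 5 gives share size $O(\log(1/\varepsilon))$.
2. Sets in $\mathfrak A$ are qualified, and subsets of members of $\mathfrak Y$ are forbidden. Its dual satisfies the assumptions of Lemma 5. Lemma 2 then gives share size $O(\log(1/\varepsilon))$.
3. The $k$-slice that agrees with $(\mathfrak A,\mathfrak B)$ on the $k$-sets. Theorem 1 gives share size $O(\log n\log(1/\varepsilon))$.

A set in $\mathfrak A$ is qualified in structure 1, or in both structures 2 and 3. A set in $\mathfrak B$ is forbidden in structure 1 and in at least one of structures 2 and 3. Taking error $\varepsilon/4$ in each protocol and applying Lemma 1 twice proves the claim. ∎

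## VIII. Proofs of Theorems 3(b) and 4

It suffices to consider the secrets $0$ and $1$. Put $n'=\lceil n/4\rceil$. For a complete structure and disjoint sets $T,S$ with $|T|=k-2$ and $|S|=n'$, define a graph $G_{T,S}$ on $S$. Its edges are the pairs $C$ for which $T\cup C$ is qualified. We identify $S$ with $[n']$ in increasing order.

Take an $\varepsilon$-secure protocol with $\varepsilon\le1/4$. For a pair $C\subset S$, put
$$\delta_C=\tfrac12\|\rho_0[T\cup C]-\rho_1[T\cup C]\|_1.$$
Then
$$\delta_C\ge1/2\ \text{ for edges},\qquad\delta_C\le\varepsilon\ \text{ for non-edges}.\tag{5}$$
Suppose that the shares of $T\cup S$ have at most $\nu$ qubits each, and pad them to exactly $\nu$ qubits.

The next two proofs each specify a procedure that reconstructs a graph from a bit string, without knowing the protocol. Call a graph *compressible* if one of these procedures outputs it from a string of at most $n^2/64$ bits. There are at most $2^{n^2/64+2}$ compressible graphs. Throughout this section, $n$ is sufficiently large.

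### A. Arbitrary end-user's system

**Lemma 7.** *If $\nu\le\min\{\frac14\log\frac1{8\varepsilon},\frac19\log n\}$, then $G_{T,S}$ is compressible.*

*Proof.* Put $d=2^\nu$. Let $z=(z_j)_{j\in S}$ index the Pauli operators $P_z$ on the shares of $S$, so each $z_j$ takes $d^2$ values. Define
$$\sigma(m,z)=\frac{P_z\,\rho_m[T\cup S]\,P_z^\dagger}{2d^{2n'}},\qquad\sigma=\sum_{m,z}\sigma(m,z).$$
Then $\sigma$ is a state. With inverses taken on its support,
$$\pi(m,z,m',z')=\mathrm{Tr}\,\sigma^{-1/2}\sigma(m,z)\sigma^{-1/2}\sigma(m',z')$$
is a probability distribution.

For a pair $C$ and a value $y$ of $z_C=(z_j)_{j\in C}$, put
$$\Delta_y=\sum_{m}\sum_{z:\,z_C=y}(-1)^m\sigma(m,z).$$
Summing over the Pauli operators on $S\setminus C$ makes those shares completely mixed. Hence $\sum_y\|\Delta_y\|_1=\delta_C$. Also $-\sigma\le\Delta_y\le\sigma$. Now consider
$$f_C:=\mathbb E_\pi\big[(-1)^{m+m'}1[z_C=z'_C]\big]=\sum_y\|\sigma^{-1/4}\Delta_y\sigma^{-1/4}\|_2^2.$$

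Each summand is at most $\|\sigma^{-1/2}\Delta_y\sigma^{-1/2}\|_\infty\|\Delta_y\|_1\le\|\Delta_y\|_1$. By Hölder's inequality and $\|\sigma^{1/4}\|_4=1$, each summand is at least $\|\Delta_y\|_1^2$. There are $d^4$ values of $y$, so the Cauchy–Schwarz inequality gives
$$\delta_C^2/d^4\le f_C\le\delta_C.$$
By (5) and the assumption, $f_C\ge1/(4d^4)$ on edges and $f_C\le1/(8d^4)$ on non-edges.

By Hoeffding's inequality and a union bound, some list of $O(d^8\log n)$ samples from $\pi$ estimates every $f_C$ with error below $1/(16d^4)$. For each sample, record only $m\oplus m'$ and the set $\{j:z_j=z_j'\}$. The graph is recovered from $\nu$ and these records by comparing the estimates with $3/(16d^4)$. Since $d\le n^{1/9}$, this description has $O(n^{17/9}\log n)=o(n^2)$ bits. ∎

### B. End-user with few qubits

**Lemma 8.** *Suppose $\mathcal D_E$ consists of $\mu$ qubits and a classical register. If $u:=k\nu+\mu\le\frac16\log n$, then $G_{T,S}$ is compressible.*

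*Proof.* The distribution of the classical register $\lambda$ does not depend on the secret. Hence $\delta_C=\mathbb E_\lambda\delta_{C,\lambda}$, where $\delta_{C,\lambda}$ is the trace distance of the two conditional states on $u$ qubits. By Hoeffding's inequality, some list of $O(\log n)$ values of $\lambda$ gives all these averages within $1/16$.

For each listed $\lambda$ and each secret, measure every qubit of $T$, $S$ and the end-user in an independently random Pauli basis, as in [20]. One record of bases and outcomes has at most $3nu$ bits.

For a Pauli string $P$ of weight $t\le u$, use the following estimator. If the chosen bases agree with $P$ on its support, take $3^t$ times the product of the outcomes there. Otherwise, take $0$. Its mean is the expectation of $P$, and its absolute value is at most $3^u$.

By Hoeffding's inequality, some list of $O(36^u\log n)$ records estimates all Pauli expectations on $T\cup C$ and the end-user's qubits within $2^{-u}/32$, simultaneously for all pairs $C$. An operator $N$ on $u$ qubits satisfies
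$$\|N\|_1\le2^{u/2}\|N\|_2=\Big(\sum_P|\mathrm{Tr}\,PN|^2\Big)^{1/2}.$$
So the records determine each conditional state within $1/32$ in trace norm.

All the records together determine every $\delta_C$ within $1/16+1/32<1/8$. By (5), comparison with $3/8$ recovers the graph. Including $k,\nu,\mu$, the description has $O(36^un\log^3n)$ bits. This is $o(n^2)$ because $36^u\le n^{0.87}$. ∎

### C. Counting

*Proof of Theorem 4.* In a uniformly random $k$-slice, each $G_{T,S}$ is uniformly random. The probability that some $G_{T,S}$ is compressible is at most
$$3^n\,2^{n^2/64+2-\binom{n'}2}=o(1).$$
Take a slice for which none is compressible. In any protocol, at least $n/2$ players have shares of at most $\nu=\lfloor2\bar\nu\rfloor$ qubits. Since $k-2+n'\le n/2$, we can choose $T$ and $S$ among them. Lemmas 7 and 8 give (a) and (b), respectively. ∎

*Proof of Theorem 3(b).* Fix $T$ and $S$, with $k=n/2$. As shown at the end of the Appendix, the distribution of $G_{T,S}$ for a random complete structure is within $o(1)$ of uniform. So this graph is compressible with probability $o(1)$, and Lemma 7 gives the claim. ∎

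## IX. Example

Take any bipartite graph on the players. Its edges are to be qualified, while single players and the other pairs across the two sides are to be forbidden. In the protocol for Theorem 2, $W_0$ consists of the binary vectors with even weight on both sides. The set $W_1$ consists of those with odd weight on both sides.

Each player receives one qubit per run. An edge obtains $\mathsf{Er}$, and a non-edge is simulated from $\mathsf{Sym}$. By (1), the wiretap code can carry $0.1$ secret bits per run, and the same code works for every graph of every size.

The matrix in (4) satisfies $\mathrm{Tr}\,K_w^\dagger K_w=\kappa/2$ for both edges and non-edges. Thus one run stores the graph in the distribution of singular values, while their second moment is constant. This explains why Lemma 7, which examines a second moment, applies only when the error is small.

## X. Conclusion

For short secrets and nonzero error, the factor of two obtained from linear EASS protocols is far from the limit of the setting. For fixed $k\ge2$ and almost all $k$-slices, we have proved a constant versus logarithmic separation between EASS and CQSS. We have also determined the optimal order of the EASS share size for these structures when $1/n\le\varepsilon\le1/16$. For even $n$ and almost all access structures, the share size at constant error falls from exponential for linear protocols to logarithmic.

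Several questions remain. We do not know whether the factor $\log(2k)$ in Theorem 1 is necessary. Our bound on the end-user's system is polynomial for fixed $k$, but it is $2^{O(n\log n)}$ qubits for the middle slice at constant error. We have not treated typical structures for odd $n$, and our results give no new bound for worst-case access structures.

## Appendix: Proof of Lemma 6

Let $\psi(n)$ be the number of complete access structures, that is, of monotone Boolean functions. For $n=2k$, put $M=\binom n{k+1}$. The theorem of Korshunov [18] and Sapozhenko, in the form of [19, Theorem 1.1], states that
$$\psi(n)=(1+o(1))\,2^{\binom nk}\exp\Big[M\Big(2^{-k}+\frac{n^2-2n-16}{32}\,2^{-n}\Big)\Big].\tag{6}$$
The description by defects below comes from that line of work. We derive the form we need from (6).

**Defects.** A *defect* is a single set, or a pair of sets at Hamming distance two, lying in layer $k-1$ (a lower defect) or in layer $k+1$ (an upper defect). Let $\partial\gamma$ be the family of $k$-sets comparable with a member of $\gamma$. Two defects are *compatible* if these families are disjoint.

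Put $\omega(\gamma)=2^{-|\partial\gamma|}$ and $p=2^{-k-1}$. A single set has weight $p$, and a pair has weight $2p^2$.

Given a collection of pairwise compatible defects, define structures as follows.

- Among sets of size below $k$, exactly the members of lower defects are qualified.
- Among sets of size above $k$, exactly the members of upper defects are forbidden.
- The sets in $\partial\gamma$ are qualified if $\gamma$ is lower and forbidden if $\gamma$ is upper. All other $k$-sets are classified arbitrarily.

These structures are monotone, and we call them *regular*. A regular structure determines its defects, as the connected components of its exceptional sets in each layer under distance-two adjacency. So there are $2^{\binom nk}\Xi$ regular structures, where $\Xi$ is the sum of $\prod_\gamma\omega(\gamma)$ over all compatible collections.

Removing defects preserves compatibility. Hence, for a uniformly random regular structure and distinct defects $\gamma_1,\dots,\gamma_j$,
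$$\Pr[\gamma_1,\dots,\gamma_j\text{ all occur}]\le\omega(\gamma_1)\cdots\omega(\gamma_j).\tag{7}$$

**Almost all structures are regular.** Order all defects, with weights $\omega_1,\omega_2,\dots$. Let $\Xi_j$ be the sum restricted to the first $j$ defects. Then $\Xi_j/\Xi_{j-1}=1+\omega_jP_j$, where $P_j$ is the probability that a weighted random collection of earlier defects is compatible with the $j$-th defect. The argument for (7) gives
$$1-\sum_{i<j,\ i\text{ incompatible with }j}\omega_i\le P_j\le1.$$
Using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain
$$\ln\Xi\ge\sum_j\omega_j-\sum_{i<j\text{ incompatible}}\omega_i\omega_j-\frac12\sum_j\omega_j^2.$$

There are $2M$ single defects and $M(k^2-1)$ pair defects. The single defects form $M(k^2-1)$ incompatible pairs within layers and $M\binom{k+1}2$ across layers. The terms of the last two sums that involve a pair defect contribute $O(Mk^6p^3)=o(1)$. Therefore
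$$\begin{aligned}\ln\Xi&\ge2Mp+Mp^2\Big(k^2-2-\binom{k+1}2\Big)-o(1)\\&=M\Big(2^{-k}+\frac{n^2-2n-16}{32}\,2^{-n}\Big)-o(1).\end{aligned}$$
Comparison with (6) shows that almost all complete structures are regular. This proves the first two assertions of Lemma 6.

**The exceptions are scattered.** Fix $B$ with $|B|\le k+1$. For a lower defect $\gamma$, put $\xi(\gamma)=\sum_{A\in\gamma}64^{-|A\setminus B|}\le2$. Let $Z_B$ be the sum of $\xi(\gamma)$ over the lower defects of a random regular structure.

For $|A|=k-1$, we have $|A\triangle B|\le2|A\setminus B|+2$. For large $k$, the defects containing $A$ have total weight at most $2^{-k}$. Thus
$$\sum_\gamma\omega(\gamma)\xi(\gamma)\le2^{-k}\cdot64\sum_{A\subset[n]}8^{-|A\triangle B|}=64\cdot2^{-n/2}(9/8)^n.$$
Convexity gives $2^{n\xi/8}-1\le2^{n/4}\xi$ for $0\le\xi\le2$. Expanding the product over the occurring defects and using (7), we get
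$$\mathbb E\,2^{nZ_B/8}\le\prod_\gamma\Big(1+\omega(\gamma)\big(2^{n\xi(\gamma)/8}-1\big)\Big)\le\exp\big(64\cdot2^{-n/4}(9/8)^n\big).$$
The right side is at most $2$ for large $n$, since $9/8<2^{1/4}$. Markov's inequality gives $\Pr[Z_B>16]\le2\cdot2^{-2n}$. A union bound over $B$ proves Lemma 6. ∎

Finally, (7) shows that a fixed $k$-set lies in $\partial\gamma$ for some occurring defect with probability at most $n2^{-k}$. Hence, with probability $1-o(1)$, none of the $\binom{n'}2$ sets defining a fixed $G_{T,S}$ is constrained by a defect. Conditioned on this event, the graph is uniform. This is the fact used for Theorem 3(b).
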